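\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}

\title{Marginal likelihood vs least squares for large correlated groups:\\
ARD, Hyperparameter GLasso and the fourth-power weighted MSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic Relevance Determination (ARD) and its penalized version, the
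Hyperparameter Group Lasso, give each group of regression coefficients a prior
variance and tune these variances by marginal likelihood. Aravkin, Burke, Chiuso
and Pillonetto linked this tuning, in the large-sample limit, to a mean squared
error weighted by the fourth power of the singular values of the design. We ask
what this exponent means at a fixed sample size. We prove that, under the
fourth-power loss, ARD has smaller risk than least squares at every parameter
value, and is therefore minimax, once each group has at least
$C\kappa\log(2\kappa)$ variables. Here $\kappa$ is the condition number of the
Gram matrix. The number of groups is arbitrary, and any stationary point of the
non-convex objective may be used. The group size is optimal up to the logarithm.
For a general exponent $\alpha$, large groups guarantee dominance if and only if
$\kappa^{|\alpha-4|/2}<2$, so four is the only exponent that works at every
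condition number. The main tool is an approximate Stein identity that remains
valid when the estimator is discontinuous. It also gives the worst-case cost of
the exponential hyperprior to first order.
\end{abstract}

\section{Introduction}

We study the linear model
\begin{equation}\label{model}
y=G\theta+v,\qquad v\sim\cN(0,\sigma^2I_n),
\end{equation}
where $\sigma^2$ is known, $G\in\R^{n\times m}$ has full column rank, and the
deterministic vector $\theta$ is divided into groups
$\theta^{(1)},\dots,\theta^{(p)}$ of sizes $k_1,\dots,k_p$. The group form of
Automatic Relevance Determination (ARD) \citep{MacKay,Tipping} adopts the working
prior $\theta^{(i)}\sim\cN(0,\lam_iI)$, estimates $\lam$ by marginal likelihood
and returns the posterior mean. An exponential hyperprior of rate $\gamma$ on the
$\lam_i$ turns it into the Hyperparameter Group Lasso (HGLasso), which
\citet{ABCP} study as an alternative to the Group Lasso (GLasso) of
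\citet{YuanLin}.

For orthogonal regressors, ARD applies a positive-part James--Stein rule to each
group. It is then classical that it improves on least squares for every $\theta$
if all $k_i\ge4$ \citep{JamesStein,Baranchik}. For general regressors,
\citet[Section 6.2]{ABCP} obtain an asymptotic property of a different kind. As
$n\to\infty$, the ARD hyperparameters minimize a Mean Squared Error (MSE) in which
each singular direction is weighted by the \emph{fourth} power of its singular
value. They support this exponent with a perturbation argument. Their observation
raises a question. Does ARD keep its uniform advantage over least squares for
correlated regressors, at a fixed sample size, when errors are weighted in this
way? If so, is the exponent four essential?

Minimax estimators for correlated designs have a long history
\citep{Bock,Strawderman,Casella,MaruyamaStrawderman}, and the fourth-power loss is
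familiar in that literature. The closest work is that of \citet{KS}, who construct
empirical Bayes ridge estimators that are minimax under this loss. They use one
ridge parameter, obtained from a monotone moment equation, which makes Stein's
unbiased risk estimate \citep{Stein81} applicable. Marginal likelihood leads
instead to $p$ coupled equations. These can have several solutions, and the
estimator can be discontinuous.

For marginal likelihood itself, \citet{JuA,JuB} compute the leading term of the
MSE difference with least squares as $n\to\infty$ with $\theta$ fixed.
\citet{PC15} study the excess degrees of freedom due to the tuning, and
\citet{XiaoSlock} analyze large Gaussian designs along branches of stationary
points that are assumed to be regular. Finite-sample bounds on excess degrees of
freedom are available for tuning by unbiased risk estimation \citep{TR,CAD}. Bounds
of that type do not vanish as the signal grows, whereas the gain over least squares
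does, so they cannot establish dominance. We know of no earlier finite-sample
dominance theorem for ARD with correlated groups.

Write $k=\min_ik_i$ and let $\kappa$ be the condition number of $G^\top G$. Our
contributions are the following.
\begin{enumerate}
\item[(i)] If $k\ge C_0\kappa\log(2\kappa)$, with $C_0$ an absolute constant, then
for every $\theta$ and every way of choosing a stationary point, ARD satisfies
\begin{equation}\label{headline}
\E\|G^\top G(\hat\theta-\theta)\|^2\le
\E\|G^\top G(\hat\theta_{LS}-\theta)\|^2
-\frac{\sigma^4}{96}\sum_{i=1}^p
\frac{k_i^2}{\|\theta^{(i)}\|^2+k_i\sigma^2/d_{\min}^2},
\end{equation}
where $d_{\min}$ is the least singular value of $G$. The condition does not involve
$p$. Groups of size proportional to $\kappa$ are necessary in general.
\item[(ii)] If the weights are the $\alpha$-th powers of the singular values, large
groups guarantee dominance exactly when $\kappa^{|\alpha-4|/2}<2$.
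\item[(iii)] Stein's identity, written as if the hyperparameters were fixed in
advance, holds at every stationary point up to a \emph{relative} error of order
$\sqrt{\kappa\log k/k}$. This is the main technical result.
\item[(iv)] The worst-case excess risk of HGLasso is determined to first order. If
both methods are tuned to return zero on pure noise, then for large groups the
worst-case risk of HGLasso approaches that of least squares, while that of GLasso
is asymptotically at least twice as large.
\end{enumerate}

Section \ref{sec:setup} defines the estimators and the losses, and Section
\ref{sec:example} shows on an example why the usual argument fails. Section
\ref{sec:mse} states the results on ARD, first for nearly orthogonal and then for
general regressors. Section \ref{sec:sparsity} compares HGLasso with GLasso.
Conclusions follow, and the proofs are collected in the Appendix.

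\section{HGLasso and its weighted Mean Squared Error}\label{sec:setup}

\subsection{The estimator}

For $\lam\in\R^p_+$ let $\Lam=\mathrm{blockdiag}(\lam_iI_{k_i})$ and
$\Sigma_y=G\Lam G^\top+\sigma^2I$. The HGLasso objective is
\begin{equation}\label{objective}
\tfrac12\log\det\Sigma_y+\tfrac12y^\top\Sigma_y^{-1}y+\gamma\sum_{i=1}^p\lam_i,
\qquad\gamma\ge0,
\end{equation}
and the estimate associated with $\lam$ is $\Lam G^\top\Sigma_y^{-1}y$. ARD is the
case $\gamma=0$.

From now on we divide $y$ by $\sigma$ and measure $\theta$ in units of
$\sigma/\|G\|$, where $\|\cdot\|$ is the Euclidean or operator norm. Thus
\[
\sigma=1,\qquad\|G\|=1 .
\]
This replaces $\gamma$ by $\gamma\sigma^2/\|G\|^2$ and multiplies each loss below
by a constant. The least squares estimate $x=\hat\theta_{LS}$ satisfies
\[
x\sim\cN(\theta,V),\qquad V=(G^\top G)^{-1},\qquad I\preceq V\preceq\kappa I .
\]
Let $P_i$ be the coordinate projection onto group $i$, and define
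\begin{equation}\label{defs}
S=(V+\Lam)^{-1},\qquad g=Sx,\qquad t_i=\tr(P_iS).
\end{equation}
Since $G^\top\Sigma_y^{-1}=SVG^\top$, we have $S=G^\top\Sigma_y^{-1}G$ and
$g=G^\top\Sigma_y^{-1}y$. The estimate is therefore
\begin{equation}\label{estimate}
\hat\theta=\Lam g=x-Vg .
\end{equation}
The derivative of \eqref{objective} in $\lam_i$ is
$\frac12(t_i+2\gamma-\|g^{(i)}\|^2)$. We call $\lam$ \emph{stationary} if it
satisfies the KKT conditions
\begin{equation}\label{KKT}
\|g^{(i)}\|^2\le t_i+2\gamma,\quad\text{with equality if }\lam_i>0,
\qquad i=1,\dots,p .
\end{equation}

\begin{definition}
An \emph{HGLasso rule} is a measurable function $\hat\lam(y)$ that is stationary
for every $y$, together with the estimate \eqref{estimate}. If $\gamma=0$ we call
it an \emph{ARD rule}.
\end{definition}

A rule may return the global minimizer, a local minimizer or a saddle point. This
generality matters because local optimization methods only certify stationarity.
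Once a rule is given, $S$, $g$ and $t_i$ are evaluated at $\hat\lam$ unless stated
otherwise, and we put
\[
T=\tr S,\qquad T_\gamma=T+2\gamma p .
\]
Summing \eqref{KKT} gives
\begin{equation}\label{gT}
\|g\|^2\le T_\gamma\le m+2\gamma p .
\end{equation}

\subsection{The weighted MSE}

For $\alpha\in\R$, weighting each singular direction of $G$ by the $\alpha$-th
power of its singular value gives
\[
\MSE_\alpha(\hat\theta)=
\E\big[(\hat\theta-\theta)^\top(G^\top G)^{\alpha/2}(\hat\theta-\theta)\big].
\]
The expectation is over the noise only. The choices $\alpha=0$ and $\alpha=2$ give
the estimation and prediction errors. For one group, $\alpha=4$ gives the criterion
of \citet{ABCP}. For several groups their weights depend on the other
hyperparameters; we use the singular values of the whole matrix $G$ in order to
have a fixed loss.

Let $\Delta_\alpha(\theta)=\MSE_\alpha(\hat\theta)-\MSE_\alpha(x)$. Least squares is
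minimax with constant risk, so $\hat\theta$ is minimax exactly when
$\Delta_\alpha\le0$ everywhere. We say that it \emph{dominates} least squares when
$\Delta_\alpha<0$ everywhere. By \eqref{estimate},
\begin{equation}\label{Delta}
\Delta_\alpha(\theta)=\E\big[g^\top Mg-2\xi^\top Mg\big],\qquad
M=V^{2-\alpha/2},\quad\xi=V^{-1}(x-\theta)\sim\cN(0,V^{-1}).
\end{equation}
The condition number of $M$ is
\[
\omega=\kappa^{|\alpha-4|/2}.
\]

The role of $\alpha=4$, where $M=I$, can now be anticipated. For deterministic
$\lam$ one has $\E[\xi^\top g]=\tr S$. If the same formula held for $\hat\lam$, then
\eqref{gT} would give $\Delta_4\le-\E T$ for ARD. The problem is to control the
effect of tuning $\lam$ on the same data.

\section{Multiple stationary points: a simple example}\label{sec:example}

Take $\gamma=0$ and one group, with $V=\diag(1,7)$ and $x=(0,\tau)^\top$,
$\tau\ge0$. By \eqref{KKT}, $\lam=0$ is stationary if and only if $\tau^2\le56$,
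and $\lam>0$ is stationary if and only if
\[
\tau^2=2\lam+20+\frac{36}{1+\lam}.
\]
At $\tau=6$ the stationary points are $0$, $2$ and $5$. Any rule equals $0$ for small
$\tau$ and tends to infinity with $\tau$. If it were continuous, it would take both
of the values $2$ and $5$. Each of these is stationary only at $\tau=6$, so
\emph{every} rule is discontinuous.

Repeating both coordinates equally often multiplies the two sides of \eqref{KKT} by
the same factor. The example therefore persists for arbitrarily large groups, with
$\kappa=7$. Large groups make the estimator neither unique nor continuous, and
integration by parts cannot simply be applied to \eqref{Delta}. For the additional
terms that jumps produce, see \citet{MH}.

\section{Finite-sample Mean Squared Error properties of ARD}\label{sec:mse}

\subsection{Nearly orthogonal regressors}

Below condition number two this difficulty does not occur, and the constants are
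explicit.

\begin{proposition}\label{prop:near}
Let $\kappa<2$. For every $y$ and $\gamma\ge0$, the objective \eqref{objective} has
exactly one stationary point. For $\gamma=0$, the resulting estimator dominates
least squares in $\MSE_\alpha$ whenever
\begin{equation}\label{nearcond}
\omega\Big(1+\frac{4\kappa^2}{(2-\kappa)k}\Big)\le2 .
\end{equation}
For $\alpha=4$ this condition is $k\ge4\kappa^2/(2-\kappa)$.
\end{proposition}

At $\kappa=1$ we recover the classical condition $k\ge4$.

\subsection{General regressors}

Set
\[
\delta=\sqrt{\frac{\kappa\log k}{k}} .
\]

\begin{theorem}[Approximate Stein identity]\label{thm:stein}
There is an absolute constant $C_1\ge2$ with the following property. Suppose that
$k\ge2$ and $\delta\le1/6$. For every $\gamma\ge0$, every HGLasso rule, every
$\theta$ and every symmetric matrix $M$,
\[
\big|\E[\xi^\top Mg]-\E\tr(MS)\big|\le C_1\,\delta\,\|M\|\,\E T_\gamma .
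\]
\end{theorem}

The proportionality to $\E T_\gamma$ is essential. For ARD, $\E T$ tends to zero as
all groups of $\theta$ become large, and any fixed additive error would eventually
exceed the gain.

The proof separates the groups at the level $\hat\lam_i=2\kappa$. If the
hyperparameters below this level are frozen, those above it are uniquely determined
and depend smoothly on the data. Jumps therefore originate in the groups with
$\hat\lam_i\le2\kappa$. Such a group contributes at least $k/(3\kappa)$ to $T$,
while specifying its hyperparameter to sufficient accuracy takes only $O(\log k)$
bits. The ratio of these two quantities is of order $\delta^2$.

\begin{theorem}[Dominance]\label{thm:dom}
There is an absolute constant $C_0$ such that, if
\begin{equation}\label{size}
k\ge C_0\,\kappa\log(2\kappa),
\end{equation}
then $2C_1\delta\le1/2$, and every ARD rule satisfies, for every $\theta\in\R^m$,
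\[
\Delta_4(\theta)\le-(1-2C_1\delta)\,\E T
\le-\frac1{96}\sum_{i=1}^p\frac{k_i^2}{\|\theta^{(i)}\|^2+\kappa k_i}.
\]
In particular, every ARD rule dominates least squares and is minimax for $\MSE_4$.
\end{theorem}

In the original units this is \eqref{headline}. The gain is a sum of one
James--Stein-type term per group, although the groups are correlated. The bound
holds for every rule at each $\theta$. It thus covers even the rule that picks the
least favorable stationary point for the true $\theta$.

\subsection{The exponent four and the size of the groups}

The next theorem determines which other exponents admit such a result.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in\R$ and $\bar\kappa\ge1$.
\begin{enumerate}
\item[(i)] If $\bar\kappa^{|\alpha-4|/2}<2$, there is $k_0=k_0(\alpha,\bar\kappa)$
such that every ARD rule dominates least squares in $\MSE_\alpha$, for every design
with $\kappa\le\bar\kappa$ and every partition with $k\ge k_0$.
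\item[(ii)] If $\bar\kappa^{|\alpha-4|/2}\ge2$, then for every $k\ge2$ there is a
design with $\kappa\le\bar\kappa$ and one group of size $k$ for which no ARD rule is
minimax for $\MSE_\alpha$.
\end{enumerate}
\end{theorem}

The critical condition number is $\sqrt2$ for the estimation error and $2$ for the
prediction error. It is infinite only for $\alpha=4$. The obstruction in (ii) is a
trace condition of the kind found by \citet{Bock} and \citet{Casella}. Part (i)
shows that, for large groups, neither the coupling between groups nor the
non-convexity lowers this threshold.

Condition \eqref{size} cannot be relaxed by more than its logarithm.

\begin{proposition}\label{prop:size}
Consider one group with $V=\diag(1,\kappa,\dots,\kappa)$ and
$2\le k\le1+\kappa/250$. Then no ARD rule is minimax for $\MSE_4$.
\end{proposition}

\section{Sparsity vs. worst-case risk: HGLasso and GLasso}\label{sec:sparsity}

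A positive $\gamma$ promotes sparsity, and we now quantify its cost. Recall that
GLasso minimizes $\frac12\|y-G\theta\|^2+\gamma_{GL}\sum_i\|\theta^{(i)}\|$.

\begin{proposition}\label{prop:gamma}
For $\gamma>0$, no HGLasso rule is minimax for any $\MSE_\alpha$. Under
\eqref{size}, every HGLasso rule satisfies
\[
2\gamma p\le\sup_\theta\Delta_4(\theta)\le(1+2C_1\delta)\,2\gamma p .
\]
For GLasso, $\sup_\theta\Delta_4(\theta)\ge\gamma_{GL}^2\,p$ on every design.
\end{proposition}

\citet{ABCP} show, on a two-variable example and for orthogonal regressors, that
HGLasso needs less regularization than GLasso to produce zeros. Proposition
\ref{prop:gamma} turns this into a risk comparison for general designs. Let
$R_0=\tr(G^\top G)$ be the minimax value of $\MSE_4$.

\begin{corollary}\label{cor:compare}
Let all groups have the same size $k$, satisfying \eqref{size}. Fix $0<\eta<1/2$
and put $L=\log(p/\eta)$.
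\begin{enumerate}
\item[(i)] Take $\gamma=\sqrt{kL}+L$ and any HGLasso rule that returns $\lam=0$
whenever this point is stationary. If $\theta=0$, then $\hat\theta=0$ with
probability at least $1-\eta$. Moreover,
\[
\sup_\theta\MSE_4\le\Big(1+3\kappa\big(\sqrt{L/k}+L/k\big)\Big)R_0 .
\]
\item[(ii)] Suppose that $\gamma_{GL}$ makes GLasso return zero with probability at
least $1-\eta$ when $\theta=0$. Then
$\sup_\theta\MSE_4\ge(2-2\kappa/\sqrt k)\,R_0$.
\end{enumerate}
\end{corollary}

As $k/(\kappa^2L)\to\infty$, the two factors tend to $1$ and $2$. The term $t_i$ in
\eqref{KKT} already accounts for the mean energy of the noise, so $\gamma$ has to
cover only its fluctuations. In GLasso the penalty has to cover both.

\section{Conclusions}

The fourth-power weights of \citet{ABCP} have an exact finite-sample meaning. Our
findings can be summarized in three points:
\begin{itemize}
\item with these weights, ARD on sufficiently large groups is minimax, whatever the
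number of groups and whichever stationary point is computed;
\item no other exponent has this property at all condition numbers, and the
critical condition number for $\alpha\ne4$ is $2^{2/|\alpha-4|}$;
\item the exponential hyperprior adds $2\gamma p$ to the worst-case risk, to first
order.
\end{itemize}
We have assumed a known noise variance and a design of full column rank. The
constants $C_0$ and $C_1$ given by the proof are large, and we have not tried to
optimize them. We do not know whether the logarithm in \eqref{size} can be removed.

\section{Appendix}

Throughout, $C$ is an absolute constant that may change between occurrences,
$\|z\|_A^2=z^\top Az$, and $\|\cdot\|_F$ is the Frobenius norm. From
$I\preceq V\preceq\kappa I$ we have, for every $\lam\in\R^p_+$,
\begin{equation}\label{order}
(\kappa I+\Lam)^{-1}\preceq S\preceq(I+\Lam)^{-1}\preceq I,\qquad
\frac{k_i}{\kappa+\lam_i}\le t_i\le\frac{k_i}{1+\lam_i}.
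\end{equation}

\subsection{Proof of Proposition \ref{prop:near}}

We begin with two lemmas, stated in the generality needed later for Theorem
\ref{thm:stein}. Fix $\ell\ge0$ such that
\[
r:=\frac{\kappa+\ell}{1+\ell}<2,
\qquad\text{so that}\quad\kappa+\lam_i\le r(1+\lam_i)
\quad\text{whenever }\lam_i\ge\ell .
\]
Split $\{1,\dots,p\}$ into a set $B$ of free groups and a set $W$ of frozen groups.
Write $s_i=t_i+2\gamma-\|g^{(i)}\|^2$. We call $\lam\in\R^p_+$
\emph{$B$-stationary} for $x$ if
\begin{equation}\label{Bstat}
\lam_i\ge\ell,\qquad s_i\ge0,\qquad s_i(\lam_i-\ell)=0\qquad(i\in B).
\end{equation}
These are the KKT conditions for minimizing
$\log\det(V+\Lam)+x^\top Sx+2\gamma\sum_i\lam_i$ over $\lam_i\ge\ell$, $i\in B$,
with the other coordinates $\lam_W$ held fixed. This function is coercive. Hence a
$B$-stationary point exists for every $x$ and $\lam_W$.

\begin{lemma}\label{lem:two}
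Let $\lam$ and $\lam'$ be $B$-stationary for $x$ and $x'$, and mark with a prime the
quantities \eqref{defs} belonging to $(x',\lam')$. Write $D=\Lam-\Lam'=D_B+D_W$,
where $D_B$ and $D_W$ are supported on the groups in $B$ and $W$. For symmetric $A$
put $|A|=\|S^{1/2}A(S')^{1/2}\|_F$, and let
\[
z=x-x'-D_Wg,\qquad z'=x-x'-D_Wg',\qquad\Theta=|D_W|+\|z\|+\|z'\| .
\]
Then
\[
\max\big\{\|g-g'\|_{S^{-1}},\,|D|\big\}\le\Big(1+\frac2{2-r}\Big)\Theta .
\]
\end{lemma}

\begin{proof}
The norm $|\cdot|$ comes from the inner product
$\langle A,A'\rangle=\tr(ASA'S')$. From $(V+\Lam)g=x$ and $(V+\Lam')g'=x'$ we obtain
\begin{equation}\label{resolvent}
S'-S=SDS',\qquad g-g'=S'(z-D_Bg)=S(z'-D_Bg').
\end{equation}
Let $c_i=\lam_i-\lam_i'$. By \eqref{Bstat}, $c_is_i'=|c_i|s_i'$ and
$-c_is_i=|c_i|s_i$ for $i\in B$. Hence
\begin{equation}\label{slack}
\sum_{i\in B}|c_i|(s_i+s_i')=\sum_{i\in B}c_i(s_i'-s_i)
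=\langle D_B,D\rangle+(g+g')^\top D_B(g-g').
\end{equation}
Define $\cE\ge0$ by
\[
\cE^2=\|D_Bg\|_{S'}^2+\|D_Bg'\|_S^2+\sum_{i\in B}|c_i|(s_i+s_i').
\]
In \eqref{slack}, pair $g$ with the first expression for $g-g'$ in
\eqref{resolvent} and $g'$ with the second. This gives
\begin{equation}\label{energy}
\cE^2=|D_B|^2+\langle D_B,D_W\rangle+(D_Bg)^\top S'z+(D_Bg')^\top Sz' .
\end{equation}

If $i\in B$ and $s_i>0$, then $|c_i|=\lam_i'-\ell\le\kappa+\lam_i'$. Using this,
\eqref{order} and $\|g^{(i)}\|^2+s_i\ge t_i$, we find
\[
\|D_Bg\|_{S'}^2+\sum_{i\in B}|c_i|s_i
\ge\sum_{i\in B}\frac{c_i^2\,(\|g^{(i)}\|^2+s_i)}{\kappa+\lam_i'}
\ge\frac1r\sum_{i\in B}\frac{c_i^2t_i}{1+\lam_i'}
\ge\frac1r|D_B|^2 .
\]
The last step holds because the last sum equals $\tr(D_BSD_B(I+\Lam')^{-1})$ and
$(I+\Lam')^{-1}\succeq S'$. The same bound holds with the two points exchanged.
Adding the two bounds gives $|D_B|^2\le(r/2)\cE^2$.

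The Cauchy--Schwarz inequality in \eqref{energy}, together with $S,S'\preceq I$, now
yields $(1-r/2)\cE^2\le\cE\Theta$. Thus $\cE\le2\Theta/(2-r)$. Finally,
$|D|\le|D_W|+\cE$, and by \eqref{resolvent}
\[
\|g-g'\|_{S^{-1}}=\|z'-D_Bg'\|_S\le\|z'\|+\cE .\qedhere
\]
\end{proof}

The derivative formula in the next proof comes from the usual implicit
differentiation; compare \citet[Proposition 1]{XiaoSlock}, where the groups are
scalar and positive curvature is assumed.

\begin{lemma}\label{lem:jac}
Fix $\lam_W$. For each $x$ there is exactly one $B$-stationary point with these
frozen coordinates. The corresponding map $x\mapsto g$ is Lipschitz. Almost
everywhere its Jacobian equals $S-N$, where
\[
0\preceq N\preceq\frac2{2-r}\,S,\qquad
\tr N\le\frac{2r\kappa}{(2-r)k}\,\tr S .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:two} with $D_W=0$, so that $\Theta=2\|x-x'\|$. Taking $x=x'$
gives uniqueness. Since $\|g-g'\|\le\|g-g'\|_{S^{-1}}$ and $\|S-S'\|_F\le|D|$, both
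$g$ and $S$ are Lipschitz in $x$. Therefore $\Lam=S^{-1}-V$ is locally Lipschitz,
and so differentiable almost everywhere.

Fix a point of differentiability and let $F=\{i\in B:\lam_i>\ell\}$. For $i\notin F$
the function $\lam_i$ is constant or attains its minimum at this point, so
$d\lam_i=0$. If $F$ is empty, take $N=0$. Otherwise let $J$ be the matrix with
columns $P_ig$, $i\in F$, and put
\[
Q=J^\top SJ,\qquad K_{ij}=\tr(P_iSP_jS)\quad(i,j\in F).
\]
For $i\in F$ the equation $\|g^{(i)}\|^2=t_i+2\gamma$ holds in a neighborhood.
Differentiating it and $g=Sx$ gives
\begin{equation}\label{diff}
2J^\top dg=-K\,d\lam_F,\qquad dg=S(dx-J\,d\lam_F).
\end{equation}
For $c\in\R^F$ and $A=\sum_ic_iP_i$ we have
$c^\top Kc=\tr(ASAS)\le\sum_ic_i^2t_i/(1+\lam_i)$. Together with \eqref{order}, this
shows that
\begin{equation}\label{QK}
Q\succeq\diag\Big(\frac{\|g^{(i)}\|^2}{\kappa+\lam_i}\Big)\succ0,\qquad
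K\preceq rQ .
\end{equation}
Solving \eqref{diff}, we get $dg=(S-N)\,dx$ with $N=2SJ(2Q-K)^{-1}J^\top S$. Since
$S^{1/2}JQ^{-1}J^\top S^{1/2}$ is an orthogonal projection,
\[
0\preceq N\preceq\frac2{2-r}\,SJQ^{-1}J^\top S\preceq\frac2{2-r}\,S .
\]

Let $u_i=P_ig/\|g^{(i)}\|$. By \eqref{QK},
\[
\tr N\le\frac2{2-r}\sum_{i\in F}(\kappa+\lam_i)\|Su_i\|^2 .
\]
The number $\phi=u_i^\top Su_i$ lies between $1/(\kappa+\lam_i)$ and $1/(1+\lam_i)$.
Moreover $S^2\preceq SVS=S-S\Lam S$, and
$u_i^\top S\Lam Su_i\ge\lam_i\|P_iSu_i\|^2\ge\lam_i\phi^2$. Hence
\[
(\kappa+\lam_i)\|Su_i\|^2\le(\kappa+\lam_i)(1-\lam_i\phi)\phi\le\kappa\phi
\le\frac{r\kappa}{\kappa+\lam_i}\le\frac{r\kappa}{k}\,t_i .
\]
Summing over $F$ proves the trace bound.
\end{proof}

To prove the proposition, take $\ell=0$ and $W=\emptyset$. Then $r=\kappa$, and
\eqref{Bstat} is \eqref{KKT}. Lemma \ref{lem:jac} gives uniqueness. Since $g$ is
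Lipschitz, Gaussian integration by parts gives $\E[\xi^\top Mg]=\E\tr(M(S-N))$. Let
$\gamma=0$, and rescale the loss so that $I\preceq M\preceq\omega I$. Then
\[
\Delta_\alpha\le\E\big[\omega\|g\|^2-2T+2\omega\tr N\big]
\le\omega\,\E\big[\|g\|^2-T\big]
+\Big(\omega-2+\frac{4\omega\kappa^2}{(2-\kappa)k}\Big)\E T .
\]
The last term is nonpositive by \eqref{nearcond}. The preceding term is negative.
Indeed $\|g\|^2\le T$ always, and the inequality is strict for $x$ near zero, where
$\hat\lam=0$.\qed

\subsection{Proof of Theorem \ref{thm:stein}}

We first compare $\hat\lam$ with a deterministic vector. Let
$\psi_i(s)=k_is+2\gamma s^2$ and define $\bar\lam_i\ge0$ by
$\psi_i(\bar\lam_i)=\|\theta^{(i)}\|^2$. This is the large-sample limit of
$\hat\lam_i$ found by \citet{ABCP}. Put
\[
\rho_i=1+\frac{\bar\lam_i}{\kappa}\ge1,\qquad
w_i=\frac{\kappa}{\kappa+\hat\lam_i}\in(0,1].
\]
By \eqref{order},
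\begin{equation}\label{wT}
\sum_ik_iw_i\le\kappa T .
\end{equation}
The next lemma compares $w_i$ and $1/\rho_i$ in an average sense. This is what keeps
$p$ out of the final bound.

\begin{lemma}\label{lem:loc}
For every HGLasso rule and every $\theta$, with no condition on $k$:
\begin{enumerate}
\item[(a)] $\sum_ik_i/\rho_i\le48\,\kappa\,\E T_\gamma$;
\item[(b)] $\E\sum_ik_iw_i\log^+(w_i\rho_i)\le C\kappa\,\E T_\gamma$, where
$\log^+=\max(\log,0)$;
\item[(c)] $\E\|M\xi\|_S^2\le C\kappa\,\E T_\gamma$ for every symmetric $M$ with
$\|M\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
b_i=\frac{\|(Vg)^{(i)}\|^2}{\kappa k_i},\qquad
q_i=\frac{\|x^{(i)}-\theta^{(i)}\|^2}{\kappa k_i}.
\]
Since $V\preceq\kappa I$, we have $\E q_i\le1$ and $\E q_i^2\le3$. By \eqref{gT},
\begin{equation}\label{bT}
\sum_ik_ib_i\le\kappa T_\gamma .
\end{equation}
By \eqref{KKT}, $\|\hat\theta^{(i)}\|^2=\hat\lam_i^2(t_i+2\gamma)$. By
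\eqref{order}, this is at most $\psi_i(\hat\lam_i)$, and it is at least
$\psi_i(\hat\lam_i)/2$ when $\hat\lam_i\ge\kappa$. The identity
$\hat\theta-\theta=(x-\theta)-Vg$ then gives
\begin{align*}
\psi_i(\bar\lam_i)&\le3\big[\psi_i(\hat\lam_i)+k_i\kappa(b_i+q_i)\big],\\
\psi_i(\hat\lam_i)&\le6\big[\psi_i(\bar\lam_i)+k_i\kappa(b_i+q_i)\big]
\qquad\text{if }\hat\lam_i\ge\kappa .
\end{align*}
The function $\psi_i$ is increasing, and $c[\psi_i(s)+k_is']\le\psi_i(c(s+s'))$ for
$c\ge1$ and $s,s'\ge0$. Consequently
\begin{equation}\label{compare}
\rho_i\le3(w_i^{-1}+b_i+q_i),\qquad w_i^{-1}\le6(\rho_i+b_i+q_i).
\end{equation}
The second inequality is trivial when $\hat\lam_i<\kappa$, so both always hold.

(a) The event $\{q_i\le2\}$ has probability at least $1/2$. On it,
$w_i^{-1}\le18\rho_i+6b_i$, and multiplication by $w_i/\rho_i\le1$ gives
$1/\rho_i\le18w_i+6b_i$. Hence $1/\rho_i\le\E[36w_i+12b_i]$. Now use \eqref{wT} and
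\eqref{bT}.

(b) If $w_i\rho_i\le9$, then $\log^+(w_i\rho_i)\le3$. Otherwise the first inequality
in \eqref{compare} gives $\rho_i\le9\max(b_i,q_i)$, while
$w_i\log^+(w_i\rho_i)\le\rho_i$. In both cases
\[
w_i\log^+(w_i\rho_i)\le3w_i+9b_i+81q_i^2/\rho_i .
\]
The claim follows from \eqref{wT}, \eqref{bT} and (a).

(c) The vector $\zeta=M\xi$ is centered Gaussian with covariance at most $I$. So
$\chi_i=\|\zeta^{(i)}\|^2/(4k_i)$ satisfies
$\E e^{\chi_i}\le(1-\frac1{2k_i})^{-k_i/2}\le\sqrt2$. The inequality $\log s\le s$
at $s=e^{\chi_i}/(w_i\rho_i)$ gives
\[
w_i\chi_i\le w_i\log^+(w_i\rho_i)+e^{\chi_i}/\rho_i .
\]
Since $1/(1+\hat\lam_i)\le w_i$, we have $\|\zeta\|_S^2\le4\sum_ik_iw_i\chi_i$.
Parts (a) and (b) finish the proof.
\end{proof}

We now prove the theorem, assuming without loss of generality that $\|M\|\le1$. The
hypotheses give $k\ge36\kappa\log k$ with $k\ge2$. Hence $k\ge100$, $\kappa\le k$
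and $\kappa/k\le\delta^2$. Set
\[
\ell=2\kappa,\qquad h=k^{-1/2}\le\tfrac1{10},\qquad
\Gamma=h\mathbb Z\cap[0,2\kappa].
\]
Then $r\le3/2$, and the grid $\Gamma$ has $\#\Gamma\le3k^{3/2}$ points.

A \emph{label} is an element $a\in(\Gamma\cup\{*\})^p$. It specifies the free set
$B=\{i:a_i=*\}$ and the frozen values $\lam_i=a_i$ for $i\notin B$. Let $g^a$, $S^a$
and $N^a$ be the functions of $x$ that Lemma \ref{lem:jac} associates with these
data.

\paragraph{Step 1: a fixed label.}
We use a Gaussian change of variables, the finite-dimensional form of the formula of
\citet{Ramer}. Let $f:\R^m\to\R^m$ be $\frac12$-Lipschitz, with Jacobian $Z$. Then
$x\mapsto x+f(x)$ is a bi-Lipschitz bijection. Making this substitution in the
integral of the $\cN(\theta,V)$ density gives
\[
\E\Big[\exp\big(-\xi^\top f-\tfrac12f^\top V^{-1}f\big)\det(I+Z)\Big]=1 .
\]
For $j\ge2$ we have $|\tr Z^j|\le2^{2-j}\|Z\|_F^2$. The power series of the logarithm
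therefore gives $\log\det(I+Z)\ge\tr Z-\|Z\|_F^2$.

By Lemma \ref{lem:jac}, $-3S^a\preceq S^a-N^a\preceq S^a$. Thus
$S^a-N^a=(S^a)^{1/2}A(S^a)^{1/2}$ with $\|A\|\le3$. It follows that $g^a$ is
$3$-Lipschitz and that $\|S^a-N^a\|_F^2\le9\tr S^a$. Also
\[
|\tr(MN^a)|\le\tr N^a\le\frac{6\kappa}k\tr S^a\le\delta\tr S^a .
\]
We may therefore take $f=\delta Mg^a$, and we obtain
\begin{equation}\label{expineq}
\E e^{U_a}\le1,\qquad
U_a:=\delta\big[\tr(MS^a)-\xi^\top Mg^a\big]
-\delta^2\big(\|g^a\|^2+10\tr S^a\big).
\end{equation}

\paragraph{Step 2: the label chosen by the rule.}
Let $\hat a_i=*$ if $\hat\lam_i>2\kappa$, and
$\hat a_i=h\lfloor\hat\lam_i/h\rfloor$ otherwise. We pay for this choice by a code
length, in the manner of \citet{BarronCover}. Let $\pi$ be the product distribution
under which $a_i$ is uniform on $\Gamma$ with probability $1/(2\rho_i)$ and equals
$*$ otherwise. It depends on $\theta$ but not on the data. By Jensen's inequality and
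\eqref{expineq},
\[
\E\big[U_{\hat a}+\log\pi(\hat a)\big]\le\log\E\sum_a\pi(a)e^{U_a}\le0 .
\]
Since $-\log(1-s)\le2s$ on $[0,\frac12]$,
\[
\log\frac1{\pi(\hat a)}\le\sum_{i=1}^p\frac1{\rho_i}
+\sum_{i:\,\hat\lam_i\le2\kappa}\log(2\rho_i\,\#\Gamma).
\]
In the second sum $w_i\ge1/3$, so its $i$-th term is at most
$3w_i[\log(6\,\#\Gamma)+\log^+(w_i\rho_i)]$. Multiply each term of both sums by
$k_i/k\ge1$, and apply \eqref{wT} and Lemma \ref{lem:loc}(a),(b). The result is
\begin{equation}\label{selection}
\E U_{\hat a}\le C\,\frac{\kappa\log k}{k}\,\E T_\gamma=C\delta^2\,\E T_\gamma .
\end{equation}

\paragraph{Step 3: the rounding error.}
Fix $y$ and let $B=\{i:\hat a_i=*\}$. By \eqref{KKT}, $s_i=0$ for $i\in B$, so
$\hat\lam$ is $B$-stationary. Apply Lemma \ref{lem:two} to $\hat\lam$ and the point
with label $\hat a$. Here $x'=x$, $g'=g^{\hat a}$, $S'=S^{\hat a}$ and
$\|D_W\|\le h$, and the constant in the lemma is at most $5$.

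We have $|D_W|\le h\sqrt T$ and $\|g\|\le\sqrt{T_\gamma}$. Hence
\[
\Theta\le3h\sqrt{T_\gamma}+h\|g-g'\|\le3h\sqrt{T_\gamma}+5h\Theta ,
\]
so that $\Theta\le6h\sqrt{T_\gamma}$. By \eqref{resolvent},
$|\tr(M(S-S'))|\le\|(S')^{1/2}MS^{1/2}\|_F\,|D|\le\sqrt T\,|D|$. Therefore
\begin{equation}\label{rounding}
\|g-g^{\hat a}\|_{S^{-1}}\le30h\sqrt{T_\gamma},\qquad
\big|\tr(MS)-\tr(MS^{\hat a})\big|\le30hT_\gamma .
\end{equation}
The second bound also holds with $I$ in place of $M$. In particular,
$\|g^{\hat a}\|^2\le16T_\gamma$ and $\tr S^{\hat a}\le4T_\gamma$. Inserting these in
\eqref{selection} and dividing by $\delta$ gives
\[
\E\big[\tr(MS^{\hat a})-\xi^\top Mg^{\hat a}\big]\le C\delta\,\E T_\gamma .
\]
By the Cauchy--Schwarz inequality, \eqref{rounding} and Lemma \ref{lem:loc}(c),
\[
\E\big|\xi^\top M(g-g^{\hat a})\big|
\le\big(\E\|M\xi\|_S^2\big)^{1/2}\big(\E\|g-g^{\hat a}\|_{S^{-1}}^2\big)^{1/2}
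\le Ch\sqrt\kappa\,\E T_\gamma .
\]
Since $h\le h\sqrt\kappa\le\delta$, the last three displays give
$\E[\tr(MS)-\xi^\top Mg]\le C\delta\,\E T_\gamma$. Replacing $M$ by $-M$ completes
the proof.\qed

\subsection{Proof of Theorem \ref{thm:dom}}

The function $s\mapsto(\log s)/s$ decreases for $s\ge e$. For $C_0\ge4$, condition
\eqref{size} therefore gives $\delta^2\le(2\log C_0+2)/C_0$. Choose $C_0$ so large
that $2C_1\delta\le1/2$; then also $\delta\le1/6$. Combining \eqref{Delta},
\eqref{gT} and Theorem \ref{thm:stein} with $M=I$, we obtain for every $\gamma\ge0$
\begin{equation}\label{general}
\Delta_4\le\E T_\gamma-2\,\E T+2C_1\delta\,\E T_\gamma
=-(1-2C_1\delta)\,\E T+(1+2C_1\delta)\,2\gamma p .
\end{equation}
For $\gamma=0$ we have $\bar\lam_i=\|\theta^{(i)}\|^2/k_i$, and Lemma
\ref{lem:loc}(a) reads
\[
\E T\ge\frac1{48}\sum_{i=1}^p\frac{k_i^2}{\|\theta^{(i)}\|^2+\kappa k_i}.
\]
The theorem follows.\qed

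\subsection{Proof of Theorem \ref{thm:sharp}}

(i) Let $\bar\omega=\bar\kappa^{|\alpha-4|/2}<2$, and rescale the loss so that
$I\preceq M\preceq\bar\omega I$. For large $k$, Theorem \ref{thm:stein} applies and
gives
\[
\Delta_\alpha\le(\bar\omega-2+4C_1\delta)\,\E T .
\]
Since $\delta^2\le\bar\kappa\log k/k$ and $T>0$, this is negative once $k$ exceeds a
number depending only on $\alpha$ and $\bar\kappa$.

(ii) We use an expansion for strong signals, of the type computed by \citet{JuA}.
We include the argument because it must cover every rule. Fix a design with one
group; the $O(\cdot)$ terms may depend on it.

By \eqref{KKT} and \eqref{order},
$\|x\|^2\le k(\kappa+\hat\lam)^2/(1+\hat\lam)$. If $\|x\|$ is large, this forces
$\hat\lam>0$. Equality then holds in \eqref{KKT}, which gives
$\|x\|^2\ge k(1+\hat\lam)^2/(\kappa+\hat\lam)$. Hence $\hat\lam=\|x\|^2/k+O(1)$ and
\[
g=\frac{kx}{\|x\|^2}+O(\|x\|^{-3}).
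\]
Let $\theta=\tau e_1$, with $e_1$ the first coordinate vector and $\tau\to\infty$,
and put $\epsilon=x-\theta$. On the event $\{\|\epsilon\|\le\tau/2\}$,
\[
g=\frac k\tau e_1+\frac k{\tau^2}(\epsilon-2\epsilon_1e_1)
+O\Big(\frac{1+\|\epsilon\|^2}{\tau^3}\Big).
\]
The complementary event has exponentially small probability, and $g$ is bounded by
\eqref{gT}. Using $\E\xi=0$ and $\E[\epsilon\xi^\top]=I$ in \eqref{Delta}, we get
\begin{equation}\label{limit}
\lim_{\tau\to\infty}\tau^2\Delta_\alpha(\tau e_1)=k\big[(k+4)M_{11}-2\tr M\big].
\end{equation}

The hypothesis implies $\alpha\ne4$ and $\kappa_0:=2^{2/|\alpha-4|}\le\bar\kappa$.
Take $V=\diag(\kappa_0,1,\dots,1)$ if $\alpha<4$, and
$V=\diag(1,\kappa_0,\dots,\kappa_0)$ if $\alpha>4$, with $G=V^{-1/2}$. In both cases
$M=c\diag(2,1,\dots,1)$ for some $c>0$. The limit \eqref{limit} then equals
$6ck>0$.\qed

\subsection{Proof of Proposition \ref{prop:size}}

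We use a quantitative form of the admissibility argument of \citet{Blyth}. Let
$\theta=\theta_1e_1$. Least squares has risk $1+(k-1)/\kappa$, so
\begin{equation}\label{firstcoord}
\Delta_4(\theta)\ge\E(\hat\theta_1-\theta_1)^2-1-\frac{k-1}{\kappa}.
\end{equation}
On the event $\mathcal A=\{|x_1|\le1,\ \sum_{j\ge2}x_j^2\le(k-1)\kappa\}$, every
$\lam>0$ satisfies
\[
\|g\|^2\le\frac1{(1+\lam)^2}+\frac{(k-1)\kappa}{(\kappa+\lam)^2}
<\frac1{1+\lam}+\frac{k-1}{\kappa+\lam}=t_1 .
\]
Thus every ARD rule returns $\hat\theta=0$ on $\mathcal A$.

Now draw $\theta_1$ from $\cN(0,224)$ and put $c=224/225$. Then $x_1\sim\cN(0,225)$,
and given $y$ the variable $\theta_1$ has mean $cx_1$ and variance $c$. The two
conditions defining $\mathcal A$ are independent. The second has probability at
least $1/2$, because the median of a chi-square law is below its mean. Averaging
over $\theta_1$ as well as the noise,
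\[
\E(\hat\theta_1-\theta_1)^2=c+\E(\hat\theta_1-cx_1)^2
\ge c+c^2\,\E[x_1^2\mathbf 1_{\mathcal A}]
\ge c+\frac{c^2}{3}\cdot\frac{e^{-1/450}}{15\sqrt{2\pi}}>1.0043 .
\]
Since $(k-1)/\kappa\le0.004$, the right side of \eqref{firstcoord} is positive for
some $\theta_1$.\qed

\subsection{Proofs of Proposition \ref{prop:gamma} and Corollary \ref{cor:compare}}

Let $\theta=\tau\theta_0$, where no group of $\theta_0$ vanishes. Hold the noise
fixed and let $\tau\to\infty$. Since $g$ is bounded, \eqref{estimate} gives
$\hat\lam_ig^{(i)}=\tau\theta_0^{(i)}+O(1)$. Hence $\hat\lam_i\to\infty$ and
$t_i\to0$. By \eqref{KKT},
\[
g^{(i)}\longrightarrow g_\infty^{(i)}
:=\sqrt{2\gamma}\,\frac{\theta_0^{(i)}}{\|\theta_0^{(i)}\|}.
\]
Dominated convergence in \eqref{Delta} gives
$\Delta_\alpha\to g_\infty^\top Mg_\infty$. This is positive when $\gamma>0$, and it
equals $2\gamma p$ when $\alpha=4$. The upper bound in the proposition follows from
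\eqref{general}.

For GLasso put $g=G^\top(y-G\hat\theta)$, so that $\hat\theta=x-Vg$ and \eqref{Delta}
holds. The optimality conditions state that $\|g^{(i)}\|\le\gamma_{GL}$, with
$g^{(i)}=\gamma_{GL}\hat\theta^{(i)}/\|\hat\theta^{(i)}\|$ when
$\hat\theta^{(i)}\ne0$. The same limit gives $\Delta_4\to\gamma_{GL}^2p$. This proves
the proposition.

For the corollary, note that $R_0\ge pk/\kappa$. At $\theta=0$ and $\lam=0$ we have
$g=\xi$ and $t_i=\E\|\xi^{(i)}\|^2$, and these $t_i$ sum to $R_0$. Each
$\|\xi^{(i)}\|^2$ is a combination of $k$ independent $\chi^2_1$ variables with
coefficients in $[0,1]$. By \citet[Lemma 1]{LM}, such a variable exceeds its mean by
$2\sqrt{kL}+2L=2\gamma$ with probability at most $e^{-L}$. A union bound shows that
$\lam=0$ is stationary with probability at least $1-\eta$. Proposition
\ref{prop:gamma} gives $\sup_\theta\Delta_4\le3\gamma p\le3\gamma\kappa R_0/k$, which
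proves (i).

At $\theta=0$, GLasso returns zero exactly when $\|\xi^{(i)}\|\le\gamma_{GL}$ for all
$i$. The variance of $\|\xi^{(i)}\|^2$ is at most $2k$. By Chebyshev's inequality,
the event $\{\|\xi^{(i)}\|^2\le t_i-2\sqrt k\}$ has probability at most $1/2$. The
hypothesis of (ii) therefore forces $\gamma_{GL}^2\ge t_i-2\sqrt k$ for every $i$.
Summing over $i$ gives
\[
\gamma_{GL}^2\,p\ge R_0-2p\sqrt k\ge(1-2\kappa/\sqrt k)R_0 ,
\]
and (ii) follows from Proposition \ref{prop:gamma}.\qed

\end{document}
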